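\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[2]{|#1\rangle\!\langle#2|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\id}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Kf}{K^{\rightarrow}}
\newcommand{\Kb}{K^{\leftarrow}}
\newcommand{\Ke}{K^{\rm env}}
\newcommand{\Ki}{K^{\rm in}}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}

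\begin{document}

\title{Synergy of every order:\\
quantum communication that needs all of $k$ zero-capacity channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\renewcommand{\abstractname}{}
\begin{abstract}
\vspace{-.3in}\noindent
Two channels of zero quantum capacity can have positive capacity as a pair. We
show that this effect occurs at every order. For each $k\ge2$ there are $k$
channels with positive joint quantum capacity, such that any $k-1$ of them have
zero joint private capacity, and hence zero joint quantum capacity. Two of the
channels are Gaussian: a thermal attenuator, and the two-mode channel of Smith,
Smolin and Yard with a little added noise. The other $k-2$ are not Gaussian.
Each maps a three-level system to a four-level system. It follows that every
monotone rule specifying which subsets of $k$ channels can communicate is
realized by finite-dimensional channels, and that there are infinitely many
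zero-capacity channels of which any two superactivate. The proof rests on a new
criterion for zero capacity.
\end{abstract}

A classical channel has zero capacity only if its output is independent of its
input, so no collection of such channels is of any use. Quantum channels behave
differently. The quantum capacity $Q$ is the best rate for sending qubits, and
the private capacity $P\ge Q$ is the best rate for sending bits that stay hidden
from the environment \cite{LSD}. Smith and Yard found two channels with $Q=0$
whose tensor product has $Q>0$ \cite{SY}. Smith, Smolin and Yard then showed that
this \emph{superactivation} occurs in Gaussian optics, for a two-mode channel
paired with a 50\% attenuator \cite{SSY}.

In both examples the two channels fail for different reasons. One is
antidegradable, meaning that its environment can reproduce its output. The other
is PPT, meaning that it stays physical when followed by transposition, or time
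reversal. Many further pairs have been found \cite{BOS,LTAL}, and the private
capacity has recently been superactivated as well \cite{ZWp,GHE}. The list of
reasons for zero capacity \cite{SS} has also grown. Zhu and Wang have relaxed
antidegradability \cite{ZWs}, and Wu has relaxed the PPT condition \cite{Wu}.

To our knowledge, every earlier superactivation of $Q$ or $P$ is an effect of
pairs. Smith and Yard asked whether there are triples \cite{SY}. Taken strictly,
this asks for three channels that work together although no two of them do. It is
a different question from activation among several senders or receivers
\cite{multi}, and from the need for many uses of one channel \cite{Cubitt},
because a capacity already allows unlimited uses of each channel at hand. The
main difficulty is to prove that capacities vanish. If all of $k$ channels are
needed, then the $k$ products that omit one channel have zero capacity, and any
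two of these products superactivate. So they need $k$ different criteria, if each
criterion is to be stable under tensor products.

We answer the question for every $k$ by extending the Gaussian pair of
\cite{SSY} to a sequence of $k$ channels, all used in parallel. A Gaussian
channel acts on covariance matrices as $\gamma\mapsto X\gamma X^t+Y$, where the
vacuum has $\gamma=\id$. The sequence begins with a thermal attenuator
$\cT_{\eta,\nu}$, which has transmissivity $\eta$ and emits $\nu$ noise photons
on average. It ends with the channel $\cM_0$ of \cite{SSY}, to which we add noise
$\epsilon$:
\begin{equation}\label{eq:channels}
\begin{aligned}
\cT_{\eta,\nu}&\colon\ \gamma\mapsto \eta\gamma+(1-\eta+2\nu)\id_2,\\
\cM_\epsilon&\colon\ \gamma\mapsto X_0\gamma X_0^t+(\sqrt2+\epsilon)\id_4,
\end{aligned}
\qquad
X_0=\pmat{-1&0&0&0\\0&0&0&1\\0&0&1&0\\0&1&0&0}.
\end{equation}

\begin{theorem}
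There is an $\epsilon>0$ such that for every $k\ge2$ there are channels
$\cN_1,\dots,\cN_k$ with
\[
Q(\cN_1\ox\cdots\ox\cN_k)>0,
\qquad
P\Big(\bigotimes_{i\ne j}\cN_i\Big)=0\quad\text{for every } j .
\]
Here $\cN_1$ is a thermal attenuator, $\cN_k=\cM_\epsilon$, and each of
$\cN_2,\dots,\cN_{k-1}$ has input dimension three and output dimension four. The
same conclusions hold with $\cN_1$ and $\cN_k$ replaced by finite-dimensional
truncations whose dimensions do not depend on $k$.
\end{theorem}

Adding a channel can never lower a capacity. The theorem implies that this is the
only constraint on which subsets of a collection of channels can communicate.

\begin{corollary}\label{cor:access}
Let $\mathfrak A$ be any nonempty family of nonempty subsets of $\{1,\dots,k\}$
that is closed under taking supersets. There are finite-dimensional channels
$\cF_1,\dots,\cF_k$ such that $\bigotimes_{i\in S}\cF_i$ has $Q>0$ when
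$S\in\mathfrak A$, and has $P=Q=0$ otherwise.
\end{corollary}

\begin{corollary}\label{cor:infinite}
There is an infinite sequence of channels, all with the same finite input and
output dimensions, such that each has $P=0$ and the product of any two different
ones has $Q>0$. Hence the channels of zero quantum capacity are not a finite
union of classes closed under tensor products, and neither are the channels of
zero private capacity.
\end{corollary}

Complete proofs are in the appendix. The positive half of the theorem tracks two
numbers. Seen through its first and second moments, an attenuator has a
noise-to-signal ratio $x\approx\nu/\eta$ and a loss factor $w\approx1/\eta$. The
same moments make sense for any channel. Our first channel has small $x$ but
enormous $w$, whereas our activation of $\cM_\epsilon$ uses $x\approx0$ and
$w\approx2$.

The intermediate channels, which we call \emph{boosters}, close this gap in
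stages. A booster is built from an attenuator cut down to two levels, mixed with
enough entanglement-breaking noise to make it PPT. This noise is coherent with a
third level. If the third level is entangled with the input of any other channel
of small enough $x$, the receiver can cancel the noise by interference and uncover
the attenuator inside. The booster can be designed to tolerate any prescribed loss
in that other channel. Thus $\cN_1$ uncovers the less lossy attenuator in
$\cN_2$, which uncovers the one in $\cN_3$, and so on until $\cM_\epsilon$ is
activated.

For the negative half we must show that no code can skip a stage. We use a
certificate that we call a \emph{ladder}. It is a convex sequence of $L+1$
quadratic forms in an output operator $f$, running from
$\langle f^\dg f\rangle$ to $\langle ff^\dg\rangle$. Convexity at the first rung
is certified by complete positivity, and at the other rungs by its time-reversed
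version. For an observable the two ends agree, so they bound every rung. One rung
in turn bounds the second moment of an estimate of $f$ made by the environment,
and this rules out privacy. Ladders of equal length can be tensored. A very lossy
attenuator has all short ladders, the channel $\cM_\epsilon$ has all long ones,
and a booster has both. Table~\ref{table} shows how these facts cover every case.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline\hline
Omitted channel & Channels before it & Channels after it\\
\hline
$\cN_1$ & none & ladders of every large length\\
$\cN_j$, \ $1<j<k$ & ladders of length $L_j$ & ladders of length $L_j$\\
 & (their attenuators are very lossy) & (they are PPT, with added noise)\\
$\cN_k$ & antidegradable & none\\
\hline
\end{tabular}
\caption{\small Why any $k-1$ of the channels have zero private capacity. Each
omitted booster calls for its own length $L_j$.}
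\label{table}
\end{table}

Several ingredients come from earlier work. Reproducing the receiver's observables
in the environment is the idea behind the criterion of Zhu and Wang \cite{ZWs}.
Reproducing a transposed output goes back to conjugate degradability \cite{BDHM}.
Wu's criterion \cite{Wu} and Faisal's certificate of undistillability
\cite{Faisal} each use one auxiliary map constrained in both the ordinary and the
transposed order. A ladder uses many maps, each bounded through its neighbours,
much as in Wolff's interpolation theorem \cite{Wolff}. Wu's class has zero quantum
capacity with every PPT channel, while our attenuators must have zero capacity
with some PPT channels and be strengthened by others. Activation by three-level
PPT states originates in \cite{HHH99}. Our collective modes are an elementary case
of the quantum central limit theorem \cite{CH}, which Ahmed et al.\ have recently
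applied to capacity thresholds \cite{Ahmed}.

Testing all small subsets of a collection of channels therefore cannot show that
the collection is useless, even in fixed dimension. Our construction is not a
practical proposal, since it uses extreme losses and we have made no attempt to
obtain useful rates. We also leave open whether three or more channels with the
property in the theorem can all be Gaussian.

\section*{Appendix}

Hilbert spaces are separable. A dilation of a completely positive map $\cN$ is a
bounded operator $V\colon\cH_A\to\cH_B\ox\cH_E$ with $\cN^*(f)=V^\dg fV$, where
identity factors are omitted. For a channel, $V$ is an isometry and defines the
complementary channel $\cN^c$. Capacities are operational and carry no energy
constraint. In a private code, the decoding error vanishes and the state of the
environment becomes independent of the message in trace norm. Capacities cannot
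increase under processing of the input or output, and they vanish for $\cN$
exactly when they vanish for $\cN^{\ox n}$. Products of antidegradable channels are
antidegradable and so have $P=0$.

\paragraph{Ladders.}
Let $\cB$ be a strongly dense unital $*$-algebra of bounded operators on $\cH_B$.
In finite dimensions this is the algebra of all operators. A \emph{kernel} assigns
to $f,h\in\cB$ a bounded operator $K(f,h)$ on $\cH_A$, antilinear in $f$ and
linear in $h$. We use two orders:
\[
K\succeq0\ \text{ if }\ \sum_{i,l}\bra{\psi_i}K(f_i,f_l)\ket{\psi_l}\ge0,
\qquad
K\succeq_T0\ \text{ if }\ \sum_{i,l}\bra{\psi_l}K(f_i,f_l)\ket{\psi_i}\ge0,
\]
for all finite families $f_i\in\cB$, $\psi_i\in\cH_A$. The first says that $K$ is
a positive semidefinite form on $\cB\ox\cH_A$. The second says the same after each
$K(f,h)$ is transposed. For a $2\times2$ array $(M_{st})$ of kernels, the orders
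are defined in the same way, using $M_{s_is_l}(f_i,f_l)$ with arbitrary labels
$s_i\in\{1,2\}$. Applying the adjoint of a completely positive map to the values
of a kernel preserves both orders, as its Kraus form shows.

An \emph{estimator} for $\cN$ consists of a dilation $V$ and a linear map $D$ from
$\cB$ to bounded operators on $\cH_E$, such that $D(f^\dg)=D(f)^\dg$ and
$V^\dg D(f)V=\cN^*(f)$. Define
\begin{align*}
\Kf(f,h)&=\cN^*(f^\dg h), & \Kb(f,h)&=\cN^*(hf^\dg),\\
\Ke(f,h)&=V^\dg D(h)D(f)^\dg V, & \Ki(f,h)&=\cN^*(h)\cN^*(f)^\dg .
\end{align*}
Then $\Kf\succeq0$, and the other three kernels are $\succeq_T0$, because the
defining sums are squared norms. For a channel, $VV^\dg\le\id$ gives the Schwarz
inequalities
\begin{equation}\label{eq:schwarz}
\cN^*(f)^\dg\cN^*(h)\preceq\Kf(f,h),\qquad \Ki\preceq_T\Kb,\qquad
\Ki\preceq_T\Ke .
\end{equation}

\begin{definition}
Let $L\ge3$. An \emph{$L$-ladder} for a completely positive map $\cN$ consists of
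an algebra $\cB$, an estimator, and kernels $K_0,\dots,K_L$ such that
\begin{gather}
K_0\preceq\Kf,\qquad K_L\preceq_T\Kb,\qquad K_1\succeq_T\Ke,\label{eq:ends}\\
\pmat{K_0&K_1\\K_1&K_2}\succeq0,\qquad
\pmat{K_{j-1}&K_j\\K_j&K_{j+1}}\succeq_T0\quad(2\le j\le L-1).\label{eq:rungs}
\end{gather}
\end{definition}

The two orders agree when tested on a single operator and a single state. Fix
$f\in\cB$ and an input state $\rho$, and put $a_j=\Tr\rho K_j(f,f)$. By
\eqref{eq:rungs}, every matrix
$\left(\begin{smallmatrix}a_{j-1}&a_j\\a_j&a_{j+1}\end{smallmatrix}\right)$ is
positive semidefinite. So the sequence $a_j$ is nonnegative and convex, and
\eqref{eq:ends} gives
\begin{equation}\label{eq:max}
0\le\Tr\rho K_j(f,f)\le\max\big\{\Tr\cN(\rho)f^\dg f,\ \Tr\cN(\rho)ff^\dg\big\}.
\end{equation}

\begin{lemma}\label{lem:closure}
Fix $L\ge3$.
\begin{enumerate}
\item[(a)] Having an $L$-ladder is preserved by tensor products, by
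precomposition with completely positive maps, and by positive linear combinations
of maps with the same input space and algebra $\cB$.
\item[(b)] If $\cB$ contains all bounded operators, it is also preserved by
postcomposition with channels.
\item[(c)] If $D$ is the restriction of the adjoint of a channel, the ladder
extends to all bounded operators.
\item[(d)] Every finite-dimensional completely positive map with separable Choi
matrix has an $L$-ladder.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a product, take the algebraic tensor product of the algebras, the
estimator $D\ox D'$ and the kernels $K_j\ox K_j'$. Tensor products of positive
forms are positive, in either order. This holds first for finite sums of product
input vectors, and then for all vectors by continuity. Each array in
\eqref{eq:rungs} for the product is a principal subarray of the tensor product of
the two corresponding arrays. Condition \eqref{eq:ends} follows from
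$M\ox M'-K\ox K'=(M-K)\ox M'+K\ox(M'-K')$, since the kernels in each inequality
are positive in the order used there. For precomposition with $\cD$, use
$\cD^*(K_j(f,h))$ and the same $D$. For linear combinations, combine the kernels
linearly and take the direct sum of the environments and estimators.

(b) For postcomposition with $\cD$, use $K_j(\cD^*f,\cD^*h)$ and $D\circ\cD^*$.
The first two conditions in \eqref{eq:ends} follow from \eqref{eq:schwarz} for
$\cD$. The remaining conditions are inherited.

(c) By Kaplansky's density theorem, any bounded $f$ and $h$ are limits of bounded
sequences $f_n,h_n\in\cB$ that converge strongly together with their adjoints. By
\eqref{eq:max}, Cauchy--Schwarz and polarization, $K_j(f_n,h_n)$ converges weakly
to a bounded operator that does not depend on the sequences. The adjoint of a
channel preserves this kind of convergence, by the Schwarz inequality. So $\Kf$,
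$\Kb$ and $\Ke$ converge too, and \eqref{eq:ends} and \eqref{eq:rungs} pass to the
limit.

(d) Write $\cN^*(f)=\sum_m\bra{v_m}f\ket{v_m}M_m$, with unit vectors $v_m$ and
$M_m\ge0$. Choose a dilation whose environment records $m$, and let
$D(f)=\sum_m\bra{v_m}f\ket{v_m}\,\kb mm$. Then
$\Ke(f,h)=\sum_m\overline{\bra{v_m}f\ket{v_m}}\,\bra{v_m}h\ket{v_m}M_m$ is
positive in both orders. Since $\kb{v_m}{v_m}\le\id$, we have $\Ke\preceq\Kf$ and
$\Ke\preceq_T\Kb$. Take every $K_j$ equal to $\Ke$.
\end{proof}

\begin{lemma}\label{lem:zero}
A tensor product of channels that have $L$-ladders for a common $L$ has $P=0$.
\end{lemma}

\begin{proof}
Let $\cN$ be any tensor power of the product. It has an $L$-ladder by
Lemma~\ref{lem:closure}. Let $\rho_0,\rho_1$ be input states and put
$\omega_i=\cN^c(\rho_i)$. For a Hermitian $f\in\cB$ with $\|f\|\le1$, the operator
$D(f)$ is Hermitian, and \eqref{eq:ends} and \eqref{eq:max} give
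$\Tr\omega_iD(f)^2\le1$. By Uhlmann's theorem and the Fuchs--van de Graaf
inequality, there are purifications $\Omega_i$ of $\omega_i$ with
$\|\Omega_0-\Omega_1\|^2\le\|\omega_0-\omega_1\|_1$. Then
\[
\Tr\cN(\rho_0-\rho_1)f
=\langle D(f)\Omega_0|\Omega_0-\Omega_1\rangle
+\langle\Omega_0-\Omega_1|D(f)\Omega_1\rangle
\le2\|\Omega_0-\Omega_1\|.
\]
Taking the supremum over $f$ and using Kaplansky's theorem, we obtain
\begin{equation}\label{eq:leak}
\|\cN(\rho_0)-\cN(\rho_1)\|_1\le2\,\|\cN^c(\rho_0)-\cN^c(\rho_1)\|_1^{1/2}.
\end{equation}
Private codes of positive rate would contain pairs of messages for which the left
side tends to $2$ and the right side to $0$.
\end{proof}

\paragraph{Channels that have ladders.}
Long ladders come from the following observation. Let $Z_1>Z_2\ge0$ be finite
matrices. Put $S=Z_1^{-1/2}Z_2Z_1^{-1/2}$, so that $0\le S<\id$, and define
$Z_j=Z_1^{1/2}S^{j-1}Z_1^{1/2}$. Then
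\begin{equation}\label{eq:geo}
\pmat{Z_{j-1}&Z_j\\Z_j&Z_{j+1}}\ge0\quad(j\ge2),\qquad
Z_j\to0\quad(j\to\infty).
\end{equation}

\begin{lemma}\label{lem:erased}
Let $\cP$ be a finite-dimensional PPT channel and let $0<\theta<1$. Add an erasure
level $\ket e$ to the output, call the new output dimension $d$, and put
\begin{equation}\label{eq:wrap}
\Lambda_0(\rho)=\tfrac12\cP(\rho)+\tfrac12(\Tr\rho)\kb ee,\qquad
\Lambda(\rho)=(1-\theta)\Lambda_0(\rho)+\theta(\Tr\rho)\,\id/d .
\end{equation}
Then $\Lambda$ is antidegradable and has an $L$-ladder for every sufficiently
large $L$.
\end{lemma}

\begin{proof}
In a dilation of $\Lambda_0$, the environment learns whether erasure occurred, and
receives the input if it did. It can apply $\cP$ in that case and prepare $\ket e$
otherwise. So $\Lambda_0$ is antidegradable, and so is its noisier version
$\Lambda$.

Since $\cP$ is PPT, the environment can instead apply
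$\rho\mapsto\cP(\rho)^t$. This gives a channel $\cD$ with
$\cD(\Lambda_0^c(\rho))=\Lambda_0(\rho)^t$, and so an estimator
$D(f)=\cD^*(f^t)$. In the rest of this proof, $\Kf,\Kb,\Ke,\Ki$ refer to
$\Lambda_0$. The Schwarz inequality for $\cD$ gives
$D(h)D(f)^\dg\preceq_T\cD^*((f^\dg h)^t)$. Therefore
\[
\Ki\preceq_T\Ke\preceq_T\Kf .
\]
Let $\tau(f)=\Tr f/d$, and define the kernels
$E(f,h)=\overline{\tau(f)}\tau(h)\id$ and
$\Delta(f,h)=\tau(f^\dg h)\id-E(f,h)$. Both are positive in both orders. For
$\Lambda$ we use the estimator $D(f)\oplus\tau(f)\id$. The three bounding kernels
in \eqref{eq:ends} are then, in order,
\[
(1-\theta)\Kf+\theta E+\theta\Delta,\qquad
(1-\theta)\Kb+\theta E+\theta\Delta,\qquad
(1-\theta)\Ke+\theta E .
\]
Set $K_j=(1-\theta)\Kf+\theta E+2^{-j}\theta\Delta$ for $j=0,1,2$. The conditions
on $K_0$ and $K_1$ in \eqref{eq:ends} hold. So does the first condition in
\eqref{eq:rungs}, because
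$\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}1&1/2\\1/2&1/4\end{smallmatrix}\right)$ are positive
semidefinite.

Let $F=(1-\theta)\Ki+\theta E\succeq_T0$. For $j=1,2$, the kernel
$Z_j=K_j-F=(1-\theta)(\Kf-\Ki)+2^{-j}\theta\Delta$ vanishes when either argument
is $\id$. After transposition, we may therefore regard it as a matrix on the
finite-dimensional space $(\cB/\mathbb C\id)\ox\cH_A$. On this space $\Delta>0$,
and so $Z_1>Z_2>0$. Continue the sequence by \eqref{eq:geo} and put $K_j=F+Z_j$.
This gives the rest of \eqref{eq:rungs}. For large $L$ we have
$Z_L\preceq_T\theta\Delta$, which together with $\Ki\preceq_T\Kb$ gives the
condition on $K_L$.
\end{proof}

We turn to the Gaussian channels \eqref{eq:channels}. The attenuator
$\cT_{\eta,\nu}$, with $0<\eta<1$, is pure loss followed by a random displacement
$z$ with density $e^{-|z|^2/\nu}/\pi\nu$, which is absent if $\nu=0$. Its
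\emph{truncation} $\cC_{\eta,\nu}$ is the following qubit channel. Restrict the
input to the Fock states $\ket0,\ket1$, and apply
$\rho\mapsto\Pi\rho\Pi+\Tr[(\id-\Pi)\rho]\kb00$ to the output, where
$\Pi=\kb00+\kb11$. Phase covariance and Gaussian integration give
\begin{equation}\label{eq:trunc}
\begin{gathered}
\kb00\mapsto(1-p)\kb00+p\kb11,\quad
\kb11\mapsto q\kb00+(1-q)\kb11,\quad
\kb10\mapsto g\kb10,\\
p=\frac{\nu}{(1+\nu)^2},\qquad g=\frac{\sqrt\eta}{(1+\nu)^2},\qquad
q\ge\frac{1-\eta}{1+\nu}>0 .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:gauss}
(a) For every $\epsilon>0$, the channel $\cM_\epsilon$ has an $L$-ladder for every
sufficiently large $L$.
(b) If $L\ge3$, $0<y\le1$ and $0<\eta\le(y/4)^L$, then $\cT_{\eta,y\eta}$ and
$\cC_{\eta,y\eta}$ have $L$-ladders.
\end{lemma}

\begin{proof}
We first reduce the problem to finite matrices. Let the canonical operators
satisfy $[R_j,R_l]=iJ_{jl}$, and put $W(\xi)=e^{i\xi^tR}$. For a Gaussian channel
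$(X,Y)$ with invertible $X$, define
\[
\Gamma=X^{-1}(Y+iJ)X^{-t},\qquad
e_\xi=\exp\big(\tfrac14\xi^tX^{-1}YX^{-t}\xi\big)\,W(X^{-t}\xi).
\]
Then $\Gamma\ge iJ$, $e_\xi^\dg=e_{-\xi}$ and $\cN^*(e_\xi)=W(\xi)$. The $e_\xi$
are linearly independent, and we take $\cB$ to be their span. For a Hermitian
matrix $U$, define a kernel by
\[
G_U(e_\xi,e_\zeta)=e^{\xi^tU\zeta/2}\,W(\zeta-\xi)
=e^{\xi^t(U-iJ)\zeta/2}\,W(\xi)^\dg W(\zeta)
=e^{\xi^t(U+iJ)\zeta/2}\,W(\zeta)W(\xi)^\dg .
\]
The Weyl relations give $\Kf=G_\Gamma$ and $\Kb=G_{\overline\Gamma}$. Suppose some
modes of the environment receive a Gaussian channel with invertible $X_c$, with
matrix $\Gamma_c$ and operators $e^c_\xi$. Then $D(e_\xi)=e^c_\xi$ is an
estimator, and $\Ke=G_{\overline\Gamma_c}$.

If $M\ge0$, then $e^{\xi^tM\zeta}-1$ is a positive semidefinite scalar kernel, by
the Schur product theorem. Hence $U'\ge U\ge iJ$ implies
$G_{U'}\succeq G_U\succeq0$, and $U'\ge U\ge-iJ$ implies
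$G_{U'}\succeq_TG_U\succeq_T0$. The same argument applies to $2\times2$ arrays,
with $\xi$ replaced by $\xi\oplus0$ or $0\oplus\xi$. So the kernels
$K_j=G_{U_j}$ form a ladder whenever
\begin{gather}
U_0=\Gamma,\qquad U_L\le\overline\Gamma,\qquad U_1\ge\overline\Gamma_c,
\label{eq:gends}\\
\pmat{U_0-iJ&U_1-iJ\\U_1-iJ&U_2-iJ}\ge0,\qquad
\pmat{U_{j-1}+iJ&U_j+iJ\\U_j+iJ&U_{j+1}+iJ}\ge0\quad(2\le j<L).
\label{eq:grungs}
\end{gather}

(a) For $\cM_0$ we have $\Gamma_0=\sqrt2\,\id+iX_0JX_0$. The matrices $J$ and
$X_0JX_0$ anticommute and square to $-\id$, so $\Gamma_0\ge\pm iJ$. We use the
symplectic dilation of \cite{SSY}, which has a vacuum ancilla:
\[
\pmat{X_0&Z\\Z&X_0},\qquad
Z=\pmat{\beta_+&0&\beta_-&0\\0&\beta_-&0&\beta_+\\
\beta_-&0&-\beta_+&0\\0&\beta_+&0&-\beta_-},\qquad
\beta_\pm=\sqrt{\tfrac1{\sqrt2}\pm\tfrac12}.
\]
Here $Z^2=\sqrt2\,\id$ and $ZJZ=J-X_0JX_0$, and the environment receives the
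channel $(Z,\id)$. Therefore
\[
\overline\Gamma_c+iJ=\tfrac12\big(\sqrt2\,\id-iZJZ\big)+iJ
=\tfrac12(\Gamma_0+iJ),
\]
and so $\overline\Gamma_c\le\Gamma_0$. The channel $\cM_\epsilon$ is $\cM_0$
followed by noise. Its environment still contains these modes, and it has
$\Gamma=\Gamma_0+\epsilon\id$. Take $U_j=\Gamma_0+2^{-j}\epsilon\id$ for
$j=0,1,2$, and continue the sequence $Z_j=U_j+iJ$ by \eqref{eq:geo}. Then
\eqref{eq:grungs} holds as in Lemma~\ref{lem:erased}, and
$U_1\ge\overline\Gamma_c$. For large $L$ we have
$U_L+iJ\le\epsilon\id\le\overline\Gamma+iJ$.

(b) Use the beam reflected in the pure-loss stage, for which
$\overline\Gamma_c=(\eta\id-iJ)/(1-\eta)$. Put $r=1/\eta+y$, so that
$r\ge(4/y)^L$. All our matrices are diagonal in the eigenbasis of $iJ$, with the
following entries:
\[
\begin{array}{c|cccc}
iJ&U_0=\Gamma&\overline\Gamma&\overline\Gamma_c&U_j\ \ (j\ge1)\\ \hline
+1&2r-1&2y-1&-1&4(y/2)^{j-2}-1\\
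-1&2y-1&2r-1&(1+\eta)/(1-\eta)&2(4/y)^{j-1}+1
\end{array}
\]
In each row, the entries of $U_j+iJ$ for $j\ge1$ form a positive geometric
sequence. This gives the second condition in \eqref{eq:grungs}. The first array
there has positive diagonal, and its determinant conditions in the two rows are
\[
(2r-2)\cdot2\ge(8/y-2)^2,\qquad 2y\,(8/y+2)\ge4^2 .
\]
Both hold. We have $U_L\le\overline\Gamma$ because $4(y/2)^{L-2}\le2y$ and
$(4/y)^{L-1}+1\le r$. We have $U_1\ge\overline\Gamma_c$ because $\eta\le1/2$.

Finally, $D$ is the adjoint of the channel that attenuates the reflected beam by
$\eta/(1-\eta)$ and then adds the random displacement. By parts (c), (b) and (a)
of Lemma~\ref{lem:closure}, the ladder passes to the truncation.
\end{proof}

Taking $y=x/4$ and $\eta=(y/4)^{L_0}$ in part (b), and using \eqref{eq:trunc}, we
obtain the form we need.
\begin{quote}
$(*)$\ \ For every $x\in(0,1]$ and $L_0\ge3$ there is an attenuator with
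$\eta\le1/2$ and $2p/g^2<x$, such that both it and its truncation have $L$-ladders
for all $3\le L\le L_0$.
\end{quote}

\paragraph{Modes.}
We now prepare the positive half of the theorem.

\begin{definition}
A channel $\cN$ \emph{carries an $(x,w)$-mode} if there are orthogonal input
vectors $\psi,\varphi$ with $\|\varphi\|=1$, and a bounded output operator $b$,
such that $s=\bra\psi\cN^*(b)\ket\varphi$ satisfies
\[
\bra\psi\cN^*(b^\dg b)\ket\psi<x|s|^2,\qquad
\bra\psi\cN^*(bb^\dg)\ket\psi<w|s|^2 .
\]
\end{definition}

The conditions are unchanged when $\psi$ or $b$ is rescaled, and they survive
tensoring $\cN$ with any channel. With $\psi=\ket0$, $\varphi=\ket1$ and
$b=\kb01$, an attenuator and its truncation carry an $(x,w)$-mode whenever
$x>p/g^2$ and $w>1/g^2$.

Many uses of the channel turn these moment bounds into approximate vector
identities. Rescale so that $\|\psi\|=1$ and $s=1$, and put $\Psi=V\psi$ and
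$\Phi=V\varphi$. Subtract $\bra\Psi b\ket\Psi$ from $b$. This leaves $s$ unchanged
and does not increase either second moment. For $\chi\perp\Psi$ and
$a\in\{b,b^\dg\}$, define
\[
\chi^{(n)}=\frac1{\sqrt n}\sum_{i=1}^n
\Psi^{\ox(i-1)}\ox\chi\ox\Psi^{\ox(n-i)},\qquad
a^{(n)}=\frac1{\sqrt n}\sum_{i=1}^na_i,
\]
where $a_i$ acts on the $i$th output. The map $\chi\mapsto\chi^{(n)}$ is an
isometry into the orthogonal complement of $\Psi^{\ox n}$, and
$a^{(n)}\Psi^{\ox n}=(a\Psi)^{(n)}$. The vectors $\Psi^{\ox n}$ and $\Phi^{(n)}$
are images under $V^{\ox n}$ of orthonormal inputs. Moreover,
\begin{equation}\label{eq:clt}
\big\|a^{(n)}\chi^{(n)}-\bra\Psi a\ket\chi\,\Psi^{\ox n}\big\|
\le\sqrt2\,\|a\Psi\|\,\|\chi\|+\|a\chi\|/\sqrt n .
\end{equation}
To see this, expand the double sum. The terms in which $a$ acts on the site of
$\chi$ give $\bra\Psi a\ket\chi\Psi^{\ox n}$, plus $n$ orthogonal vectors of norm
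at most $\|a\chi\|/n$. The other terms, grouped by unordered pairs of sites, give
$n(n-1)/2$ orthogonal vectors of norm at most $2\|a\Psi\|\|\chi\|/n$.

The next lemma uses the main result of \cite{SSY}: \emph{the channel
$\cM_0\ox\cT_{1/2,0}$ has positive coherent information on a Gaussian input state
of finite energy.} The appendix of that paper gives an explicit state that
achieves $0.05$ bits.

\begin{lemma}\label{lem:end}
There are $\epsilon>0$, $x_*>0$ and a finite-dimensional channel $\cM'$, obtained
from $\cM_\epsilon$ by restricting the input and processing the output, such that
$Q(\cN\ox\cM')>0$ for every channel $\cN$ that carries an $(x_*,2+x_*)$-mode.
\end{lemma}

\begin{proof}
Take a Gaussian purification of the input of \cite{SSY}, project it onto at most
$n_0$ photons in total, and normalize. Entropy is continuous on states of finitely
many modes with bounded energy \cite{Winter}, so the coherent information stays
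positive for large $n_0$. The reference system is now finite-dimensional. By the
Alicki--Fannes inequality \cite{Winter}, the coherent information stays positive
under any sufficiently small trace-norm change of the joint state of reference and
output. We may therefore replace $\cM_0$ by $\cM_\epsilon$ for small $\epsilon$,
and cut off its output at a large photon number. This defines $\cM'$.

We may also replace $\cT_{1/2,0}$ by $m$ uses of the qubit channel $\cC_{1/2,0}$,
for large $m$. The sender splits the beam equally among $m$ modes, and the receiver
undoes the splitting. Equal loss on all modes commutes with the splitting, and the
probability that some mode holds two of the at most $n_0$ photons tends to zero.
Fix such an $m$. It now suffices to show that a channel with an $(x,2+x)$-mode,
$x\le1$, can simulate $\cC_{1/2,0}$ from finitely many uses, with diamond-norm
error at most a universal constant times $\sqrt x$.

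Normalize the mode as above and put $\eta=\|b^\dg\Psi\|^{-2}$. Since
$\langle b^\dg\Psi|\Phi\rangle=1$, we have $1/(2+x)<\eta\le1$. Put
\[
c=\sqrt\eta\,b,\qquad \Xi=c^\dg\Psi,\qquad \Theta=\Phi-\sqrt\eta\,\Xi .
\]
The vectors $\Psi,\Xi,\Theta$ are orthogonal, with squared norms $1$, $1$ and
$1-\eta$. Also $\bra\Psi c\ket\Xi=1$ and $\bra\Psi c\ket\Theta=0$. Pass to $n$
uses and drop the superscripts. For large $n$, \eqref{eq:clt} shows that each of
$\|c\Psi\|$, $\|c\,\Xi-\Psi\|$ and $\|c\,\Theta\|$ is at most $2\sqrt x$.

The receiver adds a qubit in the state $\ket0$ and applies the unitary
$e^{\pi A/2}$, where $A=c\ox\kb10-c^\dg\ox\kb01$. Each of the three curves
\[
v(t)=\Psi\ox\ket0,\qquad v(t)=\Theta\ox\ket0,\qquad
v(t)=\cos t\;\Xi\ox\ket0+\sin t\;\Psi\ox\ket1
\]
satisfies $\|\dot v-Av\|\le2\sqrt x$. Integrating the derivative of $e^{-tA}v(t)$
gives $\|e^{\pi A/2}v(0)-v(\pi/2)\|\le\pi\sqrt x$. So, with errors of at most
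$2\pi\sqrt x$, the two encoded basis states become
\[
\Psi\ox\ket0\qquad\text{and}\qquad\sqrt\eta\,\Psi\ox\ket1+\Theta\ox\ket0 .
\]
This is a dilation of $\cC_{\eta,0}$ whose output is the added qubit. If
$\eta>1/2$, the receiver adds more loss. Otherwise $\eta$ is within $x$ of $1/2$.
\end{proof}

\paragraph{Boosters.}
In the next lemma it is essential that $x$ is chosen before $w$.

\begin{lemma}\label{lem:boost}
Let $\cC$ be a truncated attenuator with parameters \eqref{eq:trunc}, and let
$x'>2p/g^2$ and $w'>2/g^2$. There is an $x\in(0,1]$ such that for every $w>0$
there is a channel $\Lambda$, with input dimension three and output dimension
four, that has the following properties.
\begin{enumerate}
\item[(a)] $\Lambda$ is antidegradable and has an $L$-ladder for every
sufficiently large $L$.
\item[(b)] $\Lambda$ has an $L$-ladder for every $L$ for which $\cC$ has one.
\item[(c)] If $\cN$ is any channel that carries an $(x,w)$-mode, then
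$\Lambda\ox\cN^{\ox n}$ carries an $(x',w')$-mode for some $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\alpha=g/\sqrt q$. Choose $\delta>0$ and then $x\in(0,1]$ to satisfy the
first inequality below. Given $w$, choose $\beta>0$ to satisfy the second:
\begin{equation}\label{eq:choice}
p+\delta^2+x\Big(4\alpha^2+\frac{\alpha^4}{\delta^2}\Big)<\frac{x'g^2}2,
\qquad
1+\frac{\alpha^2w}{\beta^2}<\frac{w'g^2}2 .
\end{equation}
Define a completely positive map on a three-level system by
\begin{gather*}
\cP_0(\rho)=\cC(\Pi\rho\Pi)+\sum_{i=1}^3S_i\rho S_i^\dg,\\
S_1=\alpha\kb10+\beta\kb22,\qquad
S_2=\frac{\alpha\beta}\delta\kb20,\qquad
S_3=\delta\kb12 .
\end{gather*}
Label the Choi matrix by pairs (input, output). Its partial transpose is diagonal
and nonnegative, apart from the blocks
\[
\pmat{p+\alpha^2&g\\g&q}\ \text{ on }(0,1),(1,0),\qquad
\pmat{\alpha^2\beta^2/\delta^2&\alpha\beta\\ \alpha\beta&\delta^2}
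\ \text{ on }(0,2),(2,1).
\]
Both blocks are positive semidefinite, so $\cP_0$ is PPT. The noise term
$\sum_iS_i\rho S_i^\dg$ is PPT by itself, and it involves only two input levels
and two output levels. Its Choi matrix is therefore separable \cite{HHH96}.

The matrix $N=\cP_0^*(\id)$ is diagonal and positive definite, with
$N\ket1=\ket1$. So $\cP(\rho)=\cP_0(N^{-1/2}\rho N^{-1/2})$ is a PPT channel.
Define $\Lambda$ by \eqref{eq:wrap}, with $\theta$ to be chosen below. Part (a) is
Lemma~\ref{lem:erased}. Part (b) follows from Lemma~\ref{lem:closure}, because
$\Lambda$ is obtained from $\cC$ by precomposition, postcomposition with channels,
and addition of a map with separable Choi matrix.

For (c), normalize the mode of $\cN$, pass to $n$ uses and drop the superscripts.
For large $n$, \eqref{eq:clt} gives orthonormal inputs $\psi,\varphi$ whose images
$\Psi,\Phi$ satisfy
\begin{equation}\label{eq:sharp}
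\|b\Psi\|\le\sqrt x,\quad\|b\Phi-\Psi\|\le2\sqrt x,\quad
\|b^\dg\Psi\|\le\sqrt w,\quad\|b^\dg\Phi\|\le1+2\sqrt w .
\end{equation}
Take
\[
\psi'=N^{1/2}\ket0\ox\psi+N^{1/2}\ket2\ox\varphi,\qquad
\varphi'=\ket1\ox\psi,\qquad
b'=\kb01\ox\id-\frac\alpha\beta\kb02\ox b .
\]
Then $\varphi'$ is a unit vector orthogonal to $\psi'$.

We first compute the moments for $\cP\ox\cN^{\ox n}$. On input $\psi'$, the
branches $S_1,S_2,S_3$ produce the vectors
\[
\alpha\ket1\ox\Psi+\beta\ket2\ox\Phi,\qquad
\frac{\alpha\beta}\delta\ket2\ox\Psi,\qquad
\delta\ket1\ox\Phi .
\]
The operator $b'$ maps the first of these to $\alpha\ket0\ox(\Psi-b\Phi)$, which
is the cancellation we want. The operator $b'^\dg$ annihilates all three. The
branch $\cC$ receives $\ket0\ox\psi$, and it is the only branch that acts on
$\varphi'$. Summing over the branches gives $s=g$ and
\begin{align*}
\langle b'^\dg b'\rangle_{\psi'}
&=p+\alpha^2\|\Psi-b\Phi\|^2+\frac{\alpha^4}{\delta^2}\|b\Psi\|^2+\delta^2,\\
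\langle b'b'^\dg\rangle_{\psi'}
&=(1-p)\Big(1+\frac{\alpha^2}{\beta^2}\|b^\dg\Psi\|^2\Big).
\end{align*}
By \eqref{eq:sharp}, these are at most the two left sides in \eqref{eq:choice}.

Now replace $\cP$ by $\Lambda_0$, letting $b'$ vanish on the erasure level. All
three moments are halved, so \eqref{eq:choice} gives the two inequalities of an
$(x',w')$-mode. Replacing $\Lambda_0$ by $\Lambda$ changes each moment by
$O(\theta)$. By \eqref{eq:sharp}, the implied constant depends only on
$\alpha,\beta,\delta$ and $w$. Since \eqref{eq:choice} is strict, a single small
$\theta>0$ works for every $\cN$.
\end{proof}

\paragraph{Proof of the theorem.}
Take $\epsilon$, $x_*$ and $\cM'$ from Lemma~\ref{lem:end}. Put
$\cN_k=\cM_\epsilon$ and $(x_{k-1},w_{k-1})=(x_*,2+x_*)$. If $k=2$, let
$\cN_1=\cT_{1/2,0}$.

If $k\ge3$, we construct truncated attenuators $\cC_j$, with parameters $p_j,g_j$,
and numbers $x_j,w_j$ such that
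\begin{equation}\label{eq:inv}
x_j>2p_j/g_j^2,\qquad w_j>2/g_j^2 .
\end{equation}
Start with $\cC_{k-1}=\cC_{\eta,0}$, where $2/(2+x_*)<\eta<1$. Then, for
$j=k-1,k-2,\dots,2$ in this order, make four choices.
\begin{enumerate}
\item Apply Lemma~\ref{lem:boost} to $\cC_j$ with $(x',w')=(x_j,w_j)$, and call
the resulting number $x_{j-1}$.
\item Choose $L_j\ge3$, at least as large as all lengths chosen so far, such that
$\cN_{j+1},\dots,\cN_k$ have $L_j$-ladders. This is possible by
Lemmas~\ref{lem:gauss}(a) and~\ref{lem:boost}(a).
\item Apply $(*)$ with $x=x_{j-1}$ and $L_0=L_j$ to get an attenuator $\cT_{j-1}$
with truncation $\cC_{j-1}$. Put $w_{j-1}=3/g_{j-1}^2$, so that \eqref{eq:inv}
holds for $j-1$.
\item Let $\cN_j$ be the booster that Lemma~\ref{lem:boost} builds from $\cC_j$
for $w=w_{j-1}$.
\end{enumerate}
Finally, put $\cN_1=\cT_1$.

In all cases, $\cN_1$ and its truncation carry an $(x_1,w_1)$-mode. By
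Lemma~\ref{lem:boost}(c) and induction, some tensor power of
$\cN_1\ox\cdots\ox\cN_j$ carries an $(x_j,w_j)$-mode, for each $j\le k-1$.
Lemma~\ref{lem:end} then gives $Q(\cN_1\ox\cdots\ox\cN_k)>0$. This argument uses
only the truncation of $\cN_1$ and the fixed channel $\cM'$.

Now omit $\cN_j$. If $j=1$, the remaining channels have ladders of every large
length, and Lemma~\ref{lem:zero} gives $P=0$. If $j=k$, the remaining channels are
boosters and an attenuator with $\eta\le1/2$. They are all antidegradable, so
again $P=0$.

Suppose that $1<j<k$. The channels $\cN_i$ with $i>j$ have $L_j$-ladders by
step~2. For $i<j$ we have $L_j\le L_{i+1}$, so $\cT_i$ and $\cC_i$ have
$L_j$-ladders by step~3. Hence $\cN_i$ has one too, directly if $i=1$ and by
Lemma~\ref{lem:boost}(b) otherwise. Lemma~\ref{lem:zero} gives $P=0$. Truncating
$\cN_1$ and $\cN_k$ cannot increase $P$, which proves the last sentence of the
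theorem.\qed

\paragraph{Proof of Corollary~\ref{cor:access}.}
We distribute the channels as shares are distributed in the secret sharing scheme
of \cite{ISN}. List the maximal sets outside $\mathfrak A$ as $B_1,\dots,B_m$,
repeating one if necessary so that $m\ge2$. Take finite-dimensional channels
$\cN_1,\dots,\cN_m$ from the theorem and put
\[
\cF_i=\bigotimes_{j:\ i\notin B_j}\cN_j ,
\]
where an empty product is the trivial channel. If $S\in\mathfrak A$, then $S$ lies
in no $B_j$. So every $\cN_j$ occurs in $\bigotimes_{i\in S}\cF_i$, and $Q>0$.
Otherwise $S\subseteq B_j$ for some $j$. Then $\bigotimes_{i\in S}\cF_i$ is a
factor of a tensor power of $\bigotimes_{l\ne j}\cN_l$, and $P=0$.\qed

\paragraph{Proof of Corollary~\ref{cor:infinite}.}
Fix $\cC=\cC_{\eta,0}$ with $2/(2+x_*)<\eta<1$, and let $x$ be given by
Lemma~\ref{lem:boost} for $(x',w')=(x_*,2+x_*)$. Put $w_0=1$. For
$j=1,2,\dots$, let $\Lambda_j$ be the booster built from $\cC$ for
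$w=\max_{i<j}w_i$. Choose a length for which both $\Lambda_j$ and $\cM_\epsilon$
have ladders. By $(*)$, there is a truncated attenuator $\cC_j$ that has a ladder
of this length and carries an $(x,w_j)$-mode for some $w_j$.

The channels $\cF_j=\cC_j\ox\Lambda_j\ox\cM'$ all have the same dimensions. They
have $P=0$ by Lemma~\ref{lem:zero}, applied with $\cM_\epsilon$ in place of
$\cM'$. For $i<j$, the product $\cF_i\ox\cF_j$ contains the factor
$\cC_i\ox\Lambda_j\ox\cM'$, which has $Q>0$ by Lemmas~\ref{lem:boost}(c)
and~\ref{lem:end}. So a class of zero-capacity channels that is closed under tensor
products contains at most one of the $\cF_j$.\qed

\begin{thebibliography}{99}\small

\bibitem{LSD} S. Lloyd, Phys. Rev. A \textbf{55}, 1613 (1997); P. W. Shor, MSRI
lecture (2002); I. Devetak, IEEE Trans. Inf. Theory \textbf{51}, 44 (2005).

\bibitem{SY} G. Smith and J. Yard, Quantum communication with zero-capacity
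channels, Science \textbf{321}, 1812 (2008).

\bibitem{SSY} G. Smith, J. A. Smolin and J. Yard, Gaussian bosonic synergy:
quantum communication via realistic channels of zero quantum capacity,
arXiv:1102.4580; published version, Nature Photonics \textbf{5}, 624 (2011).

\bibitem{BOS} F. G. S. L. Brand\~ao, J. Oppenheim and S. Strelchuk, When does
noise increase the quantum capacity?, Phys. Rev. Lett. \textbf{108}, 040501
(2012).

\bibitem{LTAL} Y. Lim, R. Takagi, G. Adesso and S. Lee, Activation and
superactivation of single-mode Gaussian quantum channels, Phys. Rev. A
\textbf{99}, 032337 (2019).

\bibitem{ZWp} C. Zhu and X. Wang, Private communication via zero-private-capacity
quantum channels, arXiv:2609.10520.

\bibitem{GHE} Uthirakalyani G, P. Halder and D. Elkouss, Private communication
from Pauli channels with no privacy, arXiv:2609.20133.

\bibitem{SS} G. Smith and J. A. Smolin, Detecting incapacity of a quantum channel,
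Phys. Rev. Lett. \textbf{108}, 230507 (2012).

\bibitem{ZWs} C. Zhu and X. Wang, Quantum incapacity from observable shadows,
arXiv:2607.24693.

\bibitem{Wu} Z. Wu, A generalized PPT criterion for zero quantum capacity,
arXiv:2612.32229.

\bibitem{multi} P. W. Shor, J. A. Smolin and A. V. Thapliyal, Phys. Rev. Lett.
\textbf{90}, 107901 (2003); W. D\"ur, J. I. Cirac and P. Horodecki, Phys. Rev.
Lett. \textbf{93}, 020503 (2004).

\bibitem{Cubitt} T. Cubitt, D. Elkouss, W. Matthews, M. Ozols,
D. P\'erez-Garc\'ia and S. Strelchuk, Unbounded number of channel uses may be
required to detect quantum capacity, Nat. Commun. \textbf{6}, 6739 (2015).

\bibitem{BDHM} K. Br\'adler, N. Dutil, P. Hayden and A. Muhammad, Conjugate
degradability and the quantum capacity of cloning channels, J. Math. Phys.
\textbf{51}, 072201 (2010).

\bibitem{Faisal} I. Faisal, Bound entanglement with negative partial transpose
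exists in every local dimension at least three, arXiv:2611.34921.

\bibitem{Wolff} T. H. Wolff, A note on interpolation spaces, Lecture Notes in
Mathematics \textbf{908}, 199 (1982).

\bibitem{HHH99} P. Horodecki, M. Horodecki and R. Horodecki, Bound entanglement
can be activated, Phys. Rev. Lett. \textbf{82}, 1056 (1999).

\bibitem{CH} C. D. Cushen and R. L. Hudson, A quantum-mechanical central limit
theorem, J. Appl. Probab. \textbf{8}, 454 (1971).

\bibitem{Ahmed} R. G. Ahmed, S. Bhalerao, S. Lee, F. Leditzky, D. Leung,
L. Schaeffer and G. Smith, Quantum capacity of qubit channels in Gaussian-land,
arXiv:2612.35474.

\bibitem{Winter} R. Alicki and M. Fannes, J. Phys. A \textbf{37}, L55 (2004);
A. Winter, Commun. Math. Phys. \textbf{347}, 291 (2016).

\bibitem{HHH96} M. Horodecki, P. Horodecki and R. Horodecki, Separability of mixed
states: necessary and sufficient conditions, Phys. Lett. A \textbf{223}, 1 (1996).

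\bibitem{ISN} M. Ito, A. Saito and T. Nishizeki, Secret sharing scheme realizing
general access structure, Proc. IEEE Globecom, 99 (1987).

\end{thebibliography}

\end{document}
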